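# Synthesis of Deterministic Petri Nets from μ-calculus Facts: A Dichotomy and a Best Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kimura, Togashi and Shiratori synthesize a finite-state process in the limit from μ-calculus facts, with every output satisfying the facts read so far. We determine which deterministic Petri nets, including all unlabelled ones, can be synthesized in this way from the full μ-calculus. Such a net can be synthesized iff its μ-calculus theory is decidable, iff every formula agrees with a semilinear set on the reachable configurations. Every other deterministic net contains one of two patterns that encode the halting problem. A single algorithm synthesizes all finite-state processes and every deterministic net that any algorithm of this kind can synthesize.

**Keywords:** Process Synthesis, Inductive Inference, Petri Net, μ-calculus, Semilinear Set

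## 1 Introduction

This paper determines how far inductive process synthesis can go among deterministic Petri nets. The algorithms of Kimura, Togashi and Shiratori [11, 12] read μ-calculus facts about an unknown process one at a time. Each output must satisfy the facts read so far, and the outputs must settle on a process strongly equivalent to the target. Their targets are finite-state, and their formulae are restricted. We keep both requirements, allow all formulae, and take concurrent, infinite-state targets.

The answer is a dichotomy (Theorem 19). In a deterministic net, either every formula defines a computable semilinear set, relative to the reachable configurations, or formulae define a *grid* or a *wedge*. One algorithm synthesizes every net of the first kind. A net of the second kind has an undecidable theory, and no algorithm synthesizes it.

Model checking for the μ-calculus is undecidable for Petri nets [6] and decidable for pushdown processes [17]. First-order properties of nets are classified in [4]. These results concern classes, and do not say which individual nets have a decidable theory. Criteria for individual structures are known in monadic second-order logic, for example for Cayley graphs [13]. They do not apply here, since a grid in the reachability graph may be invisible to the μ-calculus. Thiagarajan's grid conjecture, studied in [2], concerns event structures of nets that are finite-state as processes. We know of no earlier classification of unbounded nets by the decidability of their μ-calculus theories.

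Fix a finite set $\mathcal A$ of actions. A *process* is a state of a transition system labelled by $\mathcal A$, and $\sim$ is strong equivalence. $\mathrm{Th}(p)$ is the set of closed μ-calculus formulae satisfied by $p$. We write $\langle a_1\cdots a_n\rangle$ for $\langle a_1\rangle\cdots\langle a_n\rangle$, and $\langle u^*\rangle f$ for $\mu x.f\vee\langle u\rangle x$. Finite systems of least fixed-point equations abbreviate formulae as usual.

**Proposition 1** [5, 9, 19]

(i) *If $p\sim q$ then $\mathrm{Th}(p)=\mathrm{Th}(q)$. The converse holds for finitely branching processes.*

(ii) *Satisfiability is decidable, and a satisfiable formula holds in some finite-state process.*

(iii) *Let $\Phi$ be the finite closure of a formula in negation normal form. The evaluation game on pairs $(x,\psi)$, $\psi\in\Phi$, is a parity game, and the verifier wins from $(x,\psi)$ iff $x\models\psi$.* □

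A *net* has a finite set $Q$ of control states, $d$ counters, and an initial configuration $c_0\in Q\times\mathbb N^d$. For each state $q$ and action $a$ it has **at most one** rule $(q,a,g,\delta,q')$, where $g,\ g+\delta\in\mathbb N^d$. The rule gives
$$(q,x)\xrightarrow{a}(q',x+\delta)\qquad\text{if }x\ge g .$$
Thus all nets in this paper are deterministic. Unlabelled Petri nets are the case $|Q|=1$. A labelled Petri net that never enables two transitions with the same label is strongly equivalent to a net: use its coverability graph as control.

We identify a net with the process $c_0$, and write $R$ for its set of reachable configurations. The total update of a path $\rho$ in the control graph is its *effect* $\bar\rho$, and $x\rho$ is the result of executing $\rho$ at $x$. In linear expressions a configuration stands for its counter vector. A set of configurations is *closed* if it is closed under transitions. The semilinear sets are the Presburger definable sets [7].

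**Proposition 2** [14] *If a semilinear set is disjoint from $R$, then it is disjoint from some closed semilinear set containing $c_0$.* □

This follows from the version for one target configuration by adding rules that lead from exactly the given set to a new target.

**Proposition 3** ([8], see also [3]) *Given a net and a semilinear set $S$, it is decidable whether $\{n\mid (x,n)\in S\text{ for some }x\in R\}$ is infinite.* □

This is an instance of the finiteness problem for Petri net languages with silent transitions and a final marking.

**Proposition 4** [10] *Every net has a finite coverability graph, labelled in $Q\times(\mathbb N\cup\{\omega\})^d$, with the following properties. Some vertex is labelled $c_0$. Each vertex has one successor for each rule enabled at its label, labelled by the result with possibly further entries raised to $\omega$. For each label and each $n$, some reachable configuration is at least $n$ in all the $\omega$-entries of the label.* □

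## 2 Synthesis algorithm

**Definition 5** *An* enumeration of facts *of $p$ is a sequence with range $\mathrm{Th}(p)$. A* synthesis algorithm *maps each finite satisfiable sequence of closed formulae to a description of a process that satisfies them all.* □

This is the requirement of Theorem 6 of [12]. For our negative results, descriptions may be written in any notation.

### 2.1 Two obstacles

In [12] the obstacle to termination is a loop along which a least fixed point unfolds forever. For nets there are two further obstacles.

**Definition 6** *Let $u,v,t$ be closed walks at a control state $q$, and let $Z_1,Z_2$ be closed formulae.*

(i) *$(u,v,Z_1,Z_2)$ is a* grid *if for every $n$ there are configurations $x_{ij}=(q,\,x-i\bar u-j\bar v)$, $0\le i,j\le n$, such that:*

- *$x_{nn}\in R$;*
- *$x_{ij}$ can execute $u$ if $i>0$, and $v$ if $j>0$;*
- *$x_{ij}\models Z_1$ iff $i=0$, and $x_{ij}\models Z_2$ iff $j=0$.*

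(ii) *$(u,v,t,Z_1,Z_2)$ is a* wedge *if there are a set $Y$ of configurations at $q$, affine functions $\alpha,\beta:Y\to\mathbb N$ and integers $k_0,k_1,k_2>0$ such that:*

- *some element of $Y\cap R$ has $\beta>0$;*
- *on $Y$, $Z_1$ holds iff $\alpha=0$, and $Z_2$ holds iff $\beta=0$;*
- *each element of $Y$ can execute $t$, can execute $u$ if $\alpha>0$, and can execute $v$ if $\beta>0$;*
- *these moves stay in $Y$ and change $(\alpha,\beta)$ by $(0,k_0)$, $(-1,k_1)$ and $(k_2,-1)$, respectively.*

*A net is* wild *if it has a grid or a wedge, and* tame *otherwise.* □

**Proposition 7** *If $p$ is wild, then the halting problem reduces to $\mathrm{Th}(p)$, and some formula agrees on $R$ with no semilinear set.*

**Proof.** Suppose that $p$ has a grid. Every $x_{ij}$ satisfies
$$\mathit{Rect}=\mu x.\ \bigl(Z_1\vee(\langle u\rangle x\wedge(Z_2\leftrightarrow\langle u\rangle Z_2))\bigr)\wedge\bigl(Z_2\vee(\langle v\rangle x\wedge(Z_1\leftrightarrow\langle v\rangle Z_1))\bigr).$$
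Let $y$ be any configuration at $q$ satisfying $\mathit{Rect}$. Let $i(y)$ be the least $i$ with $yu^i\models Z_1$, and $j(y)$ the least $j$ with $yv^j\models Z_2$. These exist because the fixed point is least.

Suppose $i(y)>0$. For $b\le j(y)$ we have $yv^b\models\mathit{Rect}\wedge\neg Z_1$. So $yv^bu$ exists, and it satisfies $Z_2$ iff $b=j(y)$. Since $yuv^b=yv^bu$ whenever both exist, $j(yu)=j(y)$. Thus $u$ decrements $i$ and preserves $j$. Symmetrically, $v$ decrements a positive $j$ and preserves $i$.

Start a Turing machine at cell $0$ of a blank tape. Let $T(i,j)$ be the content of cell $i-j$ at time $j$, including the state if the head is there. It is blank for $i<0$. For $j>0$ it is determined by $T(i,j-1)$, $T(i-1,j-1)$ and $T(i-2,j-1)$. Write this recurrence as a system with one equation per symbol, using $\langle v\rangle$, $\langle vu\rangle$ and $\langle vuu\rangle$, with $Z_1,Z_2$ selecting the boundary cases. By induction on $j(y)$, the system computes $T(i(y),j(y))$ at every $y$ as above.

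The control state is a regular function of the path from $c_0$. So a formula can say that some reachable configuration at $q$ satisfies $\mathit{Rect}$ and carries a halting symbol. It holds at $c_0$ iff the machine halts.

Next take a machine that shows a special symbol at cell $0$ infinitely often, with gaps tending to infinity. A formula holds at $x_{jj}$ exactly for these times $j$. For a semilinear set there is an $N$ such that membership differs between $x_{jj}$ and $x_{j+N,j+N}$ for a number of $j$ bounded independently of $x$ and $n$. The formula violates this.

Now suppose that $p$ has a wedge. We use Minsky's prime encoding [15]. Repeating $v$, we reach a configuration with $(\alpha,\beta)=(n_0,0)$ and $n_0>0$. Choose distinct primes $r_1,r_2$ not dividing $n_0k_0k_1k_2$. Their exponents in $\alpha$ serve as two registers.

Let $m\in\{1,r_1,r_2\}$ divide $n$. From $(n,0)$, repeat $u^mt^k$ until $Z_1$ holds, and then $v$ until $Z_2$ holds. This leads to
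$$\bigl((n/m)(mk_1+kk_0)k_2,\ 0\bigr).$$
By the choice of $k$, the factor $mk_1+kk_0$ can have any residue modulo $r_1^2r_2^2$. So either register can be incremented or decremented without changing the other. A register is tested for zero by counting, modulo $r_i$, the $u$-steps needed to reach $Z_1$. One least fixed-point equation per instruction now expresses that a two-register machine halts.

Finally, take a reachable $y\in Y$ with $(\alpha,\beta)=(0,n_0k_1)$. Repeating $v$ and then running a suitable machine gives a formula that holds at $yt^j$ iff the exponent of $r_1$ in $n_0k_1+jk_0$ is even. This is not ultimately periodic in $j$. □

Both patterns need two closed walks at one state with linearly independent effects. Nets without such walks are therefore tame. These include a net with the traces $a^nb^kc^l$ $(k,l\le n)$, which is not a pushdown process.

In general, tameness depends on which configurations are reachable. Let a net start at $(0,0)$, add $(k,1)$ any number of times, and then move to a state with two loops $\bar u=(-1,-2)$ and $\bar v=(-2,-1)$.

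- For $k=2$, the inequality $x_1\ge 2x_2$ is invariant, and the second counter alone decides what is enabled. The net has the theory of a one-counter net, so it is tame.
- For $k=1$, the configurations $x_{ij}=(i+2j,\,2i+j)$ form a grid. Take $Z_1=([u]\mathbf{ff}\wedge[v]\mathbf{ff})\vee\langle v^*\rangle(\langle v\rangle\mathbf{tt}\wedge[u]\mathbf{ff})$, and $Z_2$ symmetrically.

### 2.2 The algorithm

Fix a net and a formula $f$ with closure $\Phi$, and put $\mathrm{tp}(x)=\{\psi\in\Phi\mid x\models\psi\}$. A *solution* is a closed semilinear set $D$, given with a Presburger definition of $\mathrm{tp}$ on $D$. We enlarge solutions by parts of the net that behave like a walk on a line.

For a bound $B$, a *letter* is a map $\mathcal A\to\{\bot\}\cup\{-B,\dots,B\}\cup2^\Phi$. A *chart* over a solution $D$ is a Presburger definable family, indexed by integer tuples $e$, of

- sets $E_e$ of configurations,
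- maps $\pi_e:E_e\to\mathbb Z$, and
- words $\lambda_e$ assigning a letter to each integer.

The index $e$ is *valid* if the following holds for each $x\in E_e$ and $a\in\mathcal A$, where $b=\lambda_e(\pi_e(x))(a)$:

- if $b=\bot$, then $a$ is disabled at $x$;
- if $b$ is an integer, then $xa\in E_e$ and $\pi_e(xa)=\pi_e(x)+b$;
- if $b\subseteq\Phi$, then $xa\in D$ and $\mathrm{tp}(xa)=b$.

Validity is a Presburger condition.

**Lemma 8** *The union of $D$ and all $E_e$ with $e$ valid is, effectively, a solution. For valid $e$, $\mathrm{tp}$ on $E_e$ depends only on $e$ and the position $\pi_e(x)$. For each period $k$ there are a multiple $k'$ and a bound $B'$ such that, if $\lambda_e$ is $k$-periodic on $[n-B',n+B']$, then positions $n$ and $n+k'$ give the same type.*

**Proof.** The union is closed. In the evaluation game, stop a play when it moves along an action whose entry is a subset of $\Phi$, and let that subset name the winner. These are the true winners, so the winning regions do not change.

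The map $\pi_e$ sends the stopped game, move for move, to a game on $\mathbb Z\times\Phi$ determined by $\lambda_e$. Moves change the integer by at most $B$. Hence the winning region is monadic second-order definable in $(\mathbb Z,<,\lambda_e)$, by formulae independent of $e$.

By quantifier elimination, boundedly many points, definable from $e$, cut $\mathbb Z$ into intervals on which $\lambda_e$ has a fixed period. Cut also at the position $n$ in question. The monadic theory, of a fixed rank, of such an interval is determined by one period and by its length up to a computable threshold and modulus. By the composition theorem [18], these theories effectively determine the winners at $n$. All these data are Presburger definable from $(e,n)$.

For the last claim, moving $n$ by a suitable multiple of $k$ inside a long periodic interval leaves the theories on both sides unchanged. □

The *derived* solutions are those obtained from $\emptyset$ by Lemma 8 and finite unions. They can be enumerated.

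A *test* is a formula with a semilinear *domain*, on which we have a Presburger definition of its truth. We use only the tests generated as follows.

- The formula $\mathbf{tt}$ has full domain, and each $\psi\in\Phi$ may have any derived solution as domain.
- A Boolean combination has the intersection of the domains.
- The domain of $\langle a\rangle Z$ consists of the $x$ at which $a$ is disabled or $xa$ is in the domain of $Z$.
- For a closed walk $v$ at $q$, the domain of $\langle v^*\rangle Z$ consists of the $x$ at $q$ such that every existing $xv^n$ is in the domain of $Z$.

A grid or wedge is *certified* if $Z_1,Z_2$ are tests, the configurations $x_{ij}$ or the set $Y$ lie in their domains, and $Y$ is semilinear. The existence of one is semidecidable. For a wedge, guess the data and a path to $Y$, and check a Presburger sentence. For a grid, guess $u,v,Z_1,Z_2$ and apply Proposition 3.

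**Algorithm 1 (Synthesis algorithm)**

**Input:** *Facts $f_1,f_2,\dots$ in any order.*

**Output:** *Processes $p_1,p_2,\dots$.*

**Procedure:** *Fix an effective list of all finite-state processes and all nets over $\mathcal A$. Let $p_n$ be the first $p$ on the list for which $\mathit{check}(p,f_1\wedge\dots\wedge f_n)$ returns* true.

*For finite-state $p$, $\mathit{check}(p,f)$ is ordinary model checking. For a net it runs two searches in parallel.*

(a) *If it finds a derived solution containing $c_0$, it returns the truth value of $f$ at $c_0$.*

(b) *If it finds a certified grid or wedge, it returns* wild. □

**Theorem 9**

(i) *For every net and closed formula, $\mathit{check}$ terminates with a correct answer. On a tame net it terminates by (a).*

(ii) *Algorithm 1 is a synthesis algorithm.*

Answers are correct by construction, and (ii) follows from (i) and Proposition 1(ii). It remains to prove termination.

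### 2.3 Termination

Assume throughout this subsection that both searches fail. We pass to configurations with infinite counter values and choose an unsolved one with a minimal future. Without grids, the local behaviour in that future is periodic except along disjoint hyperplanes. Without wedges, all hyperplanes that can be crossed in both directions are parallel. Charts then solve everything off the hyperplanes, which contradicts minimality.

We work in an ultrapower ${}^*\mathbb Z$ over a nonprincipal ultrafilter on $\mathbb N$. Ordinary integers are called *finite*. Standard sets and functions keep their names, except that we put a star on extended lattices and cones. Paths, linear forms and constants are standard unless stated otherwise. *Definable* means Presburger definable with parameters from ${}^*\mathbb Z$.

We use transfer and *saturation*: countably many internal sets with the finite intersection property have a common element. In particular, an internal statement true for all finite $k$ holds for some infinite $k$.

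**A minimal unsolved future.** Call a configuration *solved* if it lies in a derived solution. Let $F(x)$ be the intersection of all definable closed sets containing $x$, and let $U(x)$ be its unsolved part.

For a fixed defining formula, the intersection over all suitable parameters is again definable. So $F(x)$ and $U(x)$ are countable intersections of definable sets. If $y\in F(x)$ then $F(y)\subseteq F(x)$. Proposition 2 gives:

> **(R)** A standard semilinear set that meets $F(c_0)$ contains a standard reachable configuration.

**Lemma 10** *Let $Z$ be definable with $x\in Z$. If every transition inside $U(x)$ that starts in $Z$ ends in $Z$, then $U(x)\subseteq Z$.*

**Proof.** By saturation there are a definable closed $S\ni x$ and a derived solution $D$ such that the hypothesis holds for all transitions inside $S\setminus D$. Then $D\cup(Z\cap S)$ is definable, closed and contains $x$. So it contains $F(x)$. □

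Let $L(x)$ be the space of rational linear forms $\ell$ such that $\ell(y-x)$ is finite for all $y\in U(x)$. Since $c_0$ is unsolved, we can choose $c_1\in U(c_0)$ with $L=L(c_1)$ of maximal dimension. Then $L(y)=L$ for all $y\in U(c_1)$.

The *node* of $y$ consists of its control state and the values $\ell(y-c_1)$, for $\ell$ in an integer basis of $L$. By saturation, $U(c_1)$ has finitely many nodes. Choose $c\in U(c_1)$ such that $U(c)$ has the fewest nodes.

Let $H$ be the graph on these nodes whose edges come from the transitions inside $U(c)$. For $y\in U(c)$, the set $U(y)$ contains every node of $H$. By Lemma 10, these nodes are all reachable in $H$ from the node of $y$. So $H$ is strongly connected.

From now on paths lie in $H$. Unless stated otherwise, they start at the node $h_0$ of $c$. Fix a path $\rho_h$ to each node $h$, with $\rho_{h_0}$ empty. Let $\Lambda$, $V$ and $C$ be the group, the rational space and the rational cone generated by the effects of the cycles of $H$. Interiors and kernels are taken inside $V$. Write $C=\{\xi\in V\mid m_j(\xi)\ge0\text{ for all }j\}$, with finitely many integer forms $m_j$ that are nonzero on $V$.

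> **(W)** If $\xi\in\Lambda\cap\operatorname{int}C$ and $\delta\in\Lambda$, then $\delta+n\xi$ is the effect of a closed walk for all large $n$.

Indeed, let $\gamma$ be a closed walk through all nodes. Some multiple of $\xi$ is a positive integer combination of all simple cycle effects. Hence so is $\delta-\bar\gamma+n\xi$ for all large $n$, and these cycles can be inserted into $\gamma$.

A *point* is a vector in $c+{}^*\Lambda$. A nonnegative point is regarded as a configuration at $h_0$. An *$H$-configuration* is a configuration $z$ with a node $h$ in $H$ such that $z-\bar\rho_h$ is a point, called its *base*.

Edges of $H$ preserve this property, so by Lemma 10, $U(c)$ consists of $H$-configurations. Therefore $L$ consists exactly of the forms vanishing on $V$. This gives:

> **(N)** If $y\in U(c)$ and $\ell$ is nonzero on $V$, then $\ell(z-y)$ is infinite for some $z\in U(y)$.

A counter is *live* if its coordinate form is nonzero on $V$. On $H$-configurations, the other counters are determined by the node and never block an edge of $H$. A point is *open* if all its live counters are positive infinite.

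Let $X$ be the set of $H$-configurations in $F(c)$. A transition that does not follow an edge of $H$ is an *exit*. By the definition of $H$, every exit from $X$ leads to a solved configuration. By saturation, one derived solution $D$ contains all these configurations. We fix $D$.

For a point or $H$-configuration $y$, let $K(y)$ be the set of $H$-configurations $z$ such that, for all $j$,
$$m_j(z-y)\ge\min\{m_j(\bar\rho)\mid\rho\text{ is a path from the node of }y\text{ to that of }z\}.$$
The minimum exists because $m_j$ is nonnegative on cycles. The set $K(y)$ is closed under edges of $H$, so $U(y)\subseteq K(y)$ for $y\in U(c)$. Write $z\gg y$ if every $m_j(z-y)$ is positive infinite.

**Lemma 11** *There are $c'\in U(c)$ and an open point $o\in X$ such that $z\gg o$ for all $z\in U(c')$.*

**Proof.** Apply (N) to each $m_j$ in turn. Since $U(y)\subseteq K(y)$, this gives $c'\in U(c)$ with $c'\gg c$.

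Apply Proposition 4 to the net with control $H$, started at $c$, that keeps only the live counters finite at $c$. Say that $z$ *matches* a vertex if it agrees with the node and the finite entries of its label. Choose $y\in U(c)$ matching a vertex with as many $\omega$'s as possible.

By Lemma 10, every element of $U(y)$ matches a vertex reachable from that one, and hence a vertex with the same $\omega$-entries. A finite entry would contradict (N). So all entries are $\omega$.

Thus for each finite $n$, a standard path leads from $c$ to a point of $X$ whose live counters are at least $n$. Such a point $o$ also has $m_j(c'-o)\ge n$ for all $j$. Saturation gives an open $o\in X$ with $c'\gg o$. Finally use $U(c')\subseteq K(c')$. □

Let $\Omega^+$ be the set of points $y\gg o$. Let $\Omega$ consist of those with no negative infinite counter. Both sets are invariant under $\Lambda$.

Suppose $y'-y\in{}^*\Gamma$ for a subgroup $\Gamma\subseteq\Lambda$. Rounding coordinates in a basis of $\Gamma$ gives a *$\Gamma$-chain* from $y$ to $y'$. This is an internal sequence, with steps from a finite subset of $\Gamma$, that stays at finite distance from the segment $[y,y']$. Chains between points of $\Omega$ stay in $\Omega$, and likewise for $\Omega^+$.

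For $x\in\Omega$, let $J(x)$ be the set of live counters finite at $x$. The vector $x-o$ is interior to ${}^*C$ and negative on $J(x)$. By transfer and (W), some closed walk $w$ has its effect in $\operatorname{int}C$ and negative on $J(x)$. Fix one such $w$ for each set $J(x)$ that occurs.

Choose $M\ge0$ so that these walks are executable at every point whose live counters are at least $M$. Call such points *inner*.

**Lemma 12** *Every inner point of $\Omega$ lies in $X$.*

**Proof.** First let $y\in\Omega$ be open. Suppose that a definable closed set $S_e$, with parameter $e$, contains $o$ but not $y$. Consider the standard triples $(e',o',y')$ such that:

- $S_{e'}$ is closed and contains $o'$ but not $y'$, and $y'-o'\in\Lambda$;
- the non-live counters of $o'$ block no path of $H$;
- the live counters of $o'$ and $y'$, and the numbers $m_j(y'-o')$, are nonnegative.

These triples form a semilinear set. By transfer, the quantities in the last item are simultaneously unbounded on it, and hence on one of its linear components. The sum of the periods of that component gives a ray $(e_n,o_n,y_n)$ along which all of them grow linearly.

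By (W), there are $n_0$, $k>0$ and closed walks $\gamma',\gamma$ such that $\gamma'\gamma^s$ has effect $y_n-o_n$ for $n=n_0+sk$. Started at $o_n$, this path stays within a bounded distance of $[o_n,y_n]$. On that segment all live counters are at least $n$. So the path is executable for large $s$, contradicting the closedness of $S_{e_n}$. Hence $y\in F(o)$, and $y\in X$.

Now let $y\in\Omega$ be inner, with $w$ chosen for $J(y)$. For a sufficiently small infinite $n$, the point $y-n\bar w$ is open and lies in $\Omega$. The internal path $w^n$ leads from it to $y$. So $y\in X$. □

**Local periods.** Local periodicity of semilinear sets is also the idea behind Muchnik's definability criterion [16]. Here we need its failure to be observable by formulae.

The *colour* of an $H$-configuration $z$ lists its enabled actions, together with $\mathrm{tp}(za)$ for each exit $a$ with $za\in D$. For a path $\rho$ and a point $y$, let $\mathrm{out}_\rho(y)$ be the colour of $y\rho$. Its value is $\bot$ if $y$ is not a configuration or cannot execute $\rho$. Let $\kappa_\rho(y)=\mathrm{out}_\rho(y)$ if $y$ is inner, and $\kappa_\rho(y)=\bot$ otherwise.

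Quantifier elimination for $D$ and its types gives a modulus $N$ and a finite set $\Delta$ of integer forms, each nonzero on $V$, with the following property. We include the live coordinates in $\Delta$ and close it under negation.

> **(Q)** For each $\rho$ and $\delta\in N\Lambda$ there is a finite $B$ such that, whenever $\mathrm{out}_\rho$ or $\kappa_\rho$ differs between $y$ and $y+\delta$, some $\ell\in\Delta$ has $\ell(\delta)\ne0$ and $|\ell(y)|\le B$.

Two forms are *parallel* if they have the same kernel in $V$. A vector $\delta\in\Lambda$ is a *period at* $x\in\Omega$ if $\kappa_\rho(y+\delta)=\kappa_\rho(y)$ for all $\rho$ and all $y\in x+\Lambda$. The periods form a group. Let $P(x)$ be its rational span. We need three facts.

**(P1)** *Every $\delta\in N\Lambda\cap P(x)$ is a period at $x$.* The sequence $\kappa_\rho(y+n\delta)$, $n\in\mathbb N$, is periodic. By (Q) it is eventually constant, so it is constant.

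**(P2)** *Every counter in $J(x)$ vanishes on $P(x)$.* The set $x+\Lambda$ contains an inner point $x-n\bar w$, and adding periods must keep it inner.

**(P3)** *If $P(x)=\ker\ell$ with $\ell\in\Delta$, then some form in $\Delta$ parallel to $\ell$ is finite at $x$.* Take $\delta\in N\Lambda$ and $y\in x+\Lambda$ with $\kappa_\rho(y)\neq\kappa_\rho(y+\delta)$. Shift $y$ by a period so that all forms not parallel to $\ell$ exceed $B$ in absolute value. Then apply (Q).

Let $\mathcal G(x)$ consist of those spaces among $V$ and $\ker\ell$ $(\ell\in\Delta)$ that are not contained in $P(x)$.

**Lemma 13** *Let $x\in\Omega$. For $G\in\mathcal G(x)$ there are closed walks $\gamma_G,\gamma'_G$ with $\bar\gamma'_G-\bar\gamma_G\in N\Lambda\cap G$ and the following property. For every finite $M'$ there are paths $\rho_G$ and a point $x'\in x+N\Lambda$, with live counters at least $M'$, that satisfies*

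> $\sigma(z)$: *for all $G\in\mathcal G(x)$, the point $z$ can execute $\gamma_G$ and $\gamma'_G$, and* $\mathrm{out}_{\rho_G}(z+\bar\gamma_G)\ne\mathrm{out}_{\rho_G}(z+\bar\gamma'_G)$.

*On the points of $X$, the condition $\sigma$ is given by a test whose domain contains these points.*

**Proof.** Let $w$ be the walk chosen for $J(x)$. For each $G$ we first find $y\in x+\Lambda$, $\delta\in N\Lambda\cap G$ and $\rho$ with
$$\mathrm{out}_{w\rho}(y)\ne\mathrm{out}_{w\rho}(y+\delta).$$

If some counter of $J(x)$ is nonzero on $G$, take $y$ inner, $\rho$ empty, and $\delta$ making that counter negative. Otherwise take $\delta\in N\Lambda\cap G$ outside $P(x)$, and $y'\in x+\Lambda$ with $\kappa_\rho(y')\ne\kappa_\rho(y'+\delta)$. Since $\delta$ vanishes on $J(x)$, both points are inner. Put $y=y'-\bar w$.

By (W), choose $n_0$ such that, for every $G$, the vectors $y-x+n_0\bar w$ and $y+\delta-x+n_0\bar w$ are effects of closed walks $\gamma_G$ and $\gamma'_G$. Put $x'=x-(n_0+n)\bar w$ and $\rho_G=w^{n+1}\rho$, where $n$ is large and $N$ divides $n_0+n$. Then the live counters of $x'$ are as large as required, and $x'$ can execute $\gamma_G$ and $\gamma'_G$.

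If $w$ is executable at $y$, then it is executable at every $y-j\bar w$ with $j\in\mathbb N$. Hence $\mathrm{out}_{\rho_G}(y-n\bar w)=\mathrm{out}_{w\rho}(y)$, and likewise for $y+\delta$. So $\sigma(x')$ holds.

On $X$ all exits lead into $D$. There $\sigma$ is a Boolean combination of executability conditions and formulae $\langle\rho a\rangle\psi$, with $a$ an exit and $\psi\in\Phi$. This proves the last claim. □

Call $x\in\Omega$ *regular* if $P(x)=V$. By (P2), regular points are open. For $\ell\in\Delta$ put
$$W_\ell=\{y\in\Omega^+\mid\ell(y)\text{ is finite}\}.$$
If $P(x)=\ker\ell$ for some $x\in W_\ell\cap\Omega$, we call $\ell$ *visible* and $W_\ell$ a *wall*.

**Lemma 14**

(i) *Every non-regular point of $\Omega$ lies on a wall.*

(ii) *If $\ell$ is visible, then $W_\ell\subseteq\Omega$, and $P(x)=\ker\ell$ for all $x\in W_\ell$.*

(iii) *Distinct walls are disjoint. A visible form is infinite and of constant sign on each wall other than its own.*

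**Proof.** (i) By (P3), it suffices to show that $P(x)$ is $V$ or some $\ker\ell$ with $\ell\in\Delta$. Suppose not. Then $\dim V\ge2$, and $\mathcal G(x)$ contains all these spaces. We construct a certified grid.

Choose closed walks $u_0,v_0$ with linearly independent effects that are negative on $J(x)$. By a generic choice near $\bar w$, any two non-parallel forms in $\Delta$ are independent on the plane spanned by these effects. Apply Lemma 13 with $M'\ge M$ large enough for $u_0$ and $v_0$ to be executable.

Suppose that $\sigma(z)$ holds. By (Q) for $G=V$, some $\ell\in\Delta$ is bounded at $z$ by a fixed finite constant. By (Q) for $G=\ker\ell$, so is a form not parallel to $\ell$. Hence
$$\Sigma=\{z\in x'+{}^*\mathbb Z\,\bar u_0+{}^*\mathbb Z\,\bar v_0\mid\sigma(z)\}$$
is a finite set, and it contains $x'$.

Choose products $u,v$ of $u_0,v_0$, with independent effects, such that no $z\in\Sigma\setminus\{x'\}$ has the form $x'+i\bar u+j\bar v$ with $i,j\in{}^*\mathbb Z$ and $i$ or $j$ finite. This is possible because an infinite difference $z-x'$ excludes at most one rational direction. Finite differences are then excluded by passing to high powers of $u$ and $v$.

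For finite $i,j\ge0$, the point $x_{ij}=x'-i\bar u-j\bar v$ lies in $X$ by Lemma 12. It can execute $u$ if $i>0$, and $v$ if $j>0$. It satisfies $Z_1=\langle v^*\rangle\sigma$ iff $i=0$, and $Z_2=\langle u^*\rangle\sigma$ iff $j=0$. It lies in the domains of these tests, since iterating a closed walk stays in $X$.

For each finite $n$, these conditions for $i,j\le n$ form a standard Presburger property of $x_{nn}$. By (R), a standard reachable configuration has this property. This is a certified grid, contrary to assumption.

(ii) Let $x\in W_\ell\cap\Omega$ have $P(x)=\ker\ell$. For each $G\in\mathcal G(x)$ fix $\eta\in\Lambda$, $\delta\in N\Lambda\cap G$ and $\rho$ such that
$$\kappa_\rho(z+\eta)\ne\kappa_\rho(z+\eta+\delta)$$
holds for $z=x$.

Suppose these finitely many inequalities hold at some $z\in\Omega^+$. Then $z+\Lambda$ contains an inner point, so $z\in\Omega$. By (P1), $P(z)$ contains no $G\in\mathcal G(x)$. By the proof of (i), $P(z)=\ker\ell$. So the inequalities persist under steps in $N\Lambda\cap\ker\ell$.

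By internal induction they persist along $(N\Lambda\cap\ker\ell)$-chains in $\Omega^+$. Every point of $W_\ell$ is, up to a vector of $\Lambda$, the end of such a chain from $x$.

(iii) By (ii), two walls with a common point have parallel forms. On points these forms are then affine functions of each other, with finite coefficients. So the walls coincide. A change of sign along a chain inside a wall would give a common point with the other wall. □

A wall $W_\ell$ is *two-sided* if $\ker\ell$ meets $\operatorname{int}C$. Otherwise it is *one-sided*, and we orient $\ell$ to be negative on $\operatorname{int}C$.

**Lemma 15** *All two-sided walls are parallel.*

**Proof.** Suppose that $W_1,W_2$ are two-sided, with non-parallel forms $\ell_1,\ell_2$. We construct a certified wedge.

Choose $\xi_i\in N\Lambda\cap\operatorname{int}C\cap\ker\ell_i$ on which no form of $\Delta$ vanishes unless it is parallel to $\ell_i$. Orient the forms so that $\ell_1(\xi_2)>0$ and $\ell_2(\xi_1)>0$. We may assume that, among the walls parallel to it, $W_i$ is the one on which $\ell_i$ is greatest.

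We have $W_i+{}^*\mathbb N\,\xi_i\subseteq W_i\subseteq\Omega$. So $\ell_2$ is positive infinite on $W_1$. Also, every live counter is nonnegative on $\xi_i$, and is positive unless it is parallel to $\ell_i$.

Let $g_i>0$ generate $\ell_i(N\Lambda)$. By (W), choose closed walks $t,u,v$ with effects in $N\Lambda\cap C$ as follows.

- $\bar t$ is a positive multiple of $\xi_1$.
- $\bar u$ is a vector with $\ell_1=-g_1$ plus a large multiple of $\xi_1$. Thus $\ell_2$, and all live counters not parallel to $\ell_1$, are positive on $\bar u$.
- $\bar v$ is chosen symmetrically, with $\ell_2(\bar v)=-g_2$.

Apply Lemma 13 to a point of $W_1$ and a point of $W_2$ that are congruent modulo $N\,{}^*\Lambda$. Take $M'\ge M$ so large that, from points with live counters at least $M'$, the walks $t,u,v$ and all $\gamma_G,\gamma'_G$ are executable and end at inner points. We obtain $x'_i\in W_i$ and conditions $\sigma_i$.

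Let $Y_0$ be the set of $z\in x'_1+(N\,{}^*\Lambda\cap{}^*C)$ whose live counters are at least $M'$ and which satisfy $\ell_i(z)\ge\ell_i(x'_i)$ for $i=1,2$. By Lemma 12, $Y_0\subseteq X$.

If $z\in Y_0$ satisfies $\sigma_i$, then (P1) and Lemma 14 give $P(z)=\ker\ell_i$. By the choice of $W_i$, it follows that $z\in W_i$. So $\ell_i$ is finite on the internal set $\{x'_i\}\cup\{z\in Y_0\mid\sigma_i(z)\}$, and has a finite maximum $b_i$ there.

At an inner point $z$, the condition $\sigma_i$ is determined by the values $\kappa_\rho(z)$. These are constant along $(N\Lambda\cap\ker\ell_i)$-chains in $W_i$. Hence $\sigma_i$ holds at every $z\in Y_0$ with $\ell_i(z)=b_i$. Put
$$\alpha=\frac{\ell_1-b_1}{g_1},\qquad\beta=\frac{\ell_2-b_2}{g_2},\qquad Y=\{z\in Y_0\mid\alpha,\beta\ge0\}.$$
On $Y$, the condition $\sigma_1$ tests $\alpha=0$, and $\sigma_2$ tests $\beta=0$.

The walks change $(\alpha,\beta)$ as Definition 6 requires. To see that they stay in $Y$, only the lower bound $M'$ needs checking. The walk $t$ lowers no counter. A live counter parallel to $\ell_1$ is positive on $\xi_2$, so it is an increasing function of $\ell_1$. It is therefore at least $M'$ whenever $\ell_1\ge\ell_1(x'_1)$. All other live counters increase under $u$. The case of $v$ is symmetric.

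For large finite $k$, the point $y=x'_1+k\xi_2$ lies in $Y$ and has $\beta>0$. The set $Y$ is definable from the parameter $x'_1$. Consider the statement that, for some value of this parameter, $Y$ contains $y$, lies in the domains of the two tests, and meets the last three conditions of Definition 6(ii), and that $\beta(y)>0$. This is a standard Presburger property of $y$. By (R), we obtain a certified wedge, contrary to assumption. □

**Lemma 16** *Let $y\in\Omega$ be regular. Every $H$-configuration with base in $y+\Lambda$ is solved. Every $\delta\in\Lambda$ has a positive multiple under which $\mathrm{tp}$ is invariant on these configurations.*

**Proof.** A one-sided wall $W_\ell$ is *ahead* of $y$ if $\ell(y)>0$. We use induction on the number of walls ahead.

Fix $\xi\in\Lambda\cap\operatorname{int}C$. Take an infinite $n$ so small that $y'=y-n\xi$ and $y''=y-2n\xi$ lie in $\Omega^+$, and each visible form is infinite at $y''$ with the same sign as at $y$. Let $\Theta$ be the set of points in $y''+{}^*C$. One-sided walls that are not ahead do not meet $\Theta$.

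*Step 1: choice of a region $K$ and a form $\ell$.*

Suppose no wall is ahead. By Lemma 15, all walls meeting $\Theta$ are parallel. Let $\ell$ be the form of one of them, or $\ell=0$ if there is none. Put $K=K(y')$, $D'=D$ and $N'=N$.

Otherwise let $W_\ell$ be the wall ahead that the ray $y+{}^*\mathbb N\,\xi$ meets first. The ray meets the other walls ahead later, so $\ell$ is negative infinite on them by Lemma 14(iii). The same holds on a two-sided wall, since such a wall contains a ray with direction in $\operatorname{int}C$. By saturation there is an infinite $k$ such that no wall other than $W_\ell$ meets $\Theta\cap\{\ell\ge-2k\}$. Put $K=\{z\in K(y')\mid\ell(z)\ge-k\}$.

In this second case, consider the $H$-configurations with base in $\Theta\cap\{-2k\le\ell\le-k/2\}$. Their bases are regular and have fewer walls ahead. By induction and saturation, they lie in one derived solution $D'\supseteq D$.

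Let $N'$ be a common multiple of $N$ and the moduli in a quantifier-free definition of $\mathrm{tp}$ on $D'$. Let $z,z'\in K(y')$ be such that $\ell(z)+k$ and $\ell(z')+k$ are finite. All $H$-configurations at finite distance from $[z,z']$ are among those just considered. By induction and the argument of (P1), $\mathrm{tp}$ is invariant under $N'\Lambda$ on them. An $N'\Lambda$-chain now shows:

> **(T)** If such $z,z'$ have the same node and $z'-z\in N'\,{}^*\Lambda$, then $\mathrm{tp}(z)=\mathrm{tp}(z')$.

In both cases, $P(x)\supseteq\ker\ell$ for every $x\in\Omega$ at finite distance from a segment between elements of $K$.

*Step 2: the chart.*

Number the pairs consisting of a node and a class of points modulo $N'\,{}^*\Lambda$ by $0,\dots,r-1$. For $z\in K$, let $\pi(z)$ be $r\,\ell(z)$ plus the number given to its node and the class of its base. Let $E$ consist of the $z\in K$ of the form $b\rho$, where $b$ is an inner point and $\rho$ is a standard path. By Lemma 12, $E\subseteq X$.

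Let $z=b\rho\in E$, and let $z'\in K$ have $\pi(z')=\pi(z)$. Join $b$ to $b'=b+z'-z$ by an $(N\Lambda\cap\ker\ell)$-chain. Every step is a period at the point where it is taken, so $\kappa_\rho(b')=\kappa_\rho(b)$. Hence $z'=b'\rho$ lies in $E$ and has the colour of $z$.

The set $E$ is definable, because finitely many paths $\rho$ suffice. Indeed, $\rho_h$ suffices when all live counters of $z$ exceed a fixed finite bound. Otherwise some live counter is below that bound, and it is parallel to $\ell$ by (P2). This leaves finitely many values of $\pi(z)$, and one path suffices for each value.

Define the letter $\lambda(\pi(z))$ for $z\in E$ as follows.

- A disabled action gets $\bot$.
- An enabled edge of $H$ that stays in $K$ also stays in $E$. It gets the change in $\pi$.
- Any other enabled action $a$ leads into $D'$. It gets $\mathrm{tp}(za)$.

This is well defined by the equality of colours and by (T). Give the remaining positions the constant letter $\bot$.

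Replacing $c$, $y'$ and $k$ by variables gives a standard chart over $D'$. The actual values form a valid index. By Lemma 8 and transfer, all of $E$ is solved. As $y$ is open, $E$ contains every $H$-configuration with base in $y+\Lambda$.

*Step 3: periodicity.*

It suffices to treat $\delta\in N'\Lambda$. If $\ell(\delta)=0$, then $\delta$ preserves $\pi$, and hence $\mathrm{tp}$.

Suppose $\ell(\delta)\neq0$. Every value of $\pi$ at finite distance from $\pi(y)$ is attained, if at all, with base in $y+\Lambda$. There, colours are invariant under $\delta$ by (P1), and no edge of $H$ leaves $K$. So $\lambda$ has period $r|\ell(\delta)|$ at all positions at finite distance from $\pi(y)$. The last claim of Lemma 8 gives the required multiple. □

**Proof of Theorem 9.** By Lemma 11, every $z\in U(c')$ has its base in $\Omega$. By Lemmas 16 and 14, this base lies on a wall. By saturation there is a finite $B$ such that every $z\in U(c')$ has $|\ell(z)|\le B$ for some visible $\ell$.

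Let $W$ be the wall containing the base of $c'$. Let $Z$ be the set of $z$ with $|\ell(z)|\le B$ for some visible $\ell$ such that $W_\ell=W$. A transition inside $U(c')$ moves the base by a finite vector, and distinct walls are disjoint. So such a transition cannot leave $Z$.

By Lemma 10, $U(c')\subseteq Z$. Hence the form of $W$ is finite on $U(c')$, which contradicts (N). Therefore one of the two searches succeeds. On a tame net it must be search (a). □

### 2.4 Convergence

**Definition 17** *A synthesis algorithm* synthesizes *$p$ if, on every enumeration of facts of $p$, its outputs are eventually one fixed description of a process $p'\sim p$.* □

**Lemma 18** *If some synthesis algorithm synthesizes a process $p$, then $\mathrm{Th}(p)$ is decidable.*

**Proof.** We use the locking argument of Blum and Blum [1]. There is a finite sequence $s$ of facts of $p$ such that no further facts of $p$ change the output. Otherwise, by alternately forcing a change and appending the next fact, we would obtain an enumeration with infinitely many changes. Since $s$ extends to an enumeration, its output describes some $p'\sim p$.

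We claim that $f\in\mathrm{Th}(p)$ iff the sequence $s,f$ is satisfiable and has the same output as $s$. The forward direction is the choice of $s$. Conversely, Definition 5 gives $p'\models f$, so $p\models f$. The condition is decidable by Proposition 1(ii). □

**Theorem 19** *For every deterministic net $p$, the following are equivalent.*

(i) *Some synthesis algorithm synthesizes $p$.*

(ii) *Algorithm 1 synthesizes $p$.*

(iii) *$\mathrm{Th}(p)$ is decidable.*

(iv) *Every closed formula agrees on $R$ with a semilinear set.*

(v) *$p$ has neither a grid nor a wedge.*

*If they hold, the sets in (iv) are computable from $p$ and the formula. If they fail, the halting problem reduces to $\mathrm{Th}(p)$. Algorithm 1 also synthesizes every finite-state process.*

**Proof.** Theorem 9 gives (ii)⇒(i), and Lemma 18 gives (i)⇒(iii). Proposition 7 gives (iii)⇒(v), (iv)⇒(v) and the reduction. Under (v), Theorem 9 computes for each formula a solution containing $c_0$. This solution is closed, so it contains $R$. Hence (iii) and (iv) hold, effectively.

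It remains to show that Algorithm 1 synthesizes every $p$ that is a tame net or is finite-state. Let $p'$ be the first process on the list with $p'\sim p$. Its theory is decidable, so it is tame if it is a net. Thus $\mathit{check}$ returns *true* for $p'$ on every conjunction of facts of $p$.

By Proposition 1(i), each earlier process on the list violates some fact of $p$. Once that fact has been read, $\mathit{check}$ never returns *true* for that process. So the outputs are eventually $p'$. □

## 3 Conclusion

Among deterministic Petri nets, synthesis in the sense of [12] from the full μ-calculus is possible exactly for the tame nets, and Algorithm 1 synthesizes all of them. The same nets are exactly those with a decidable μ-calculus theory.

Three questions remain open. Determinism is used to make a word determine its effect, and we have no classification of nondeterministic nets. Wildness is semidecidable, since $\mathit{check}$ must report it for some formula, but we do not know whether it is decidable. Finally, the termination proof gives no bound on the running time.
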